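# Learning a Gross Substitutes Agent Who Buys k of n Items at Independent Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many observed purchases are needed to predict the choices of a quasi-linear agent whose valuation over $n$ indivisible items is only known to satisfy gross substitutes. This class contains $k$-demand agents and matroid-demand agents with an unknown matroid, and it has no succinct representation. We show that its demand has a succinct approximation whenever item prices are drawn independently. If the agent buys at most $k$ items on average, then, given the price distribution, $O_\varepsilon(n\log 2k)$ bits determine his purchase up to $\varepsilon k$ items in expectation. For fixed accuracy and confidence, $O((n/k)\log 2k)$ samples suffice to reach this error, even if the price distribution is unknown. Both bounds are tight for small constant $\varepsilon$ and $n>2k$. For fixed $k$, accuracy and confidence, the *exact* bundle can be predicted from $O(n)$ samples. In contrast, $\Omega(n^{k-1})$ samples can be necessary under correlated prices, and $\Omega(n^k)$ for submodular agents under independent prices. Our bounds are information-theoretic: the constants grow rapidly with $1/\varepsilon$, and the learner is not computationally efficient.

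## 1. Introduction

A seller rarely sees a buyer's valuation. She sees which items he takes at the prices of the day, and from this record she would like to predict what he will take tomorrow. This is the problem of *learning from revealed preferences*. Its difficulty depends on what she is willing to assume about the buyer.

Zhang & Conitzer (2020) assume a *$k$-demand* buyer, who has a value for each item and takes up to $k$ items of highest positive utility. He is described by $n$ numbers, and they show that $\widetilde O(nk/\varepsilon)$ samples suffice to predict his purchase. They ask about richer classes, such as matroid-demand agents. On the basis of experiments, they also conjecture that independent prices make learning easier.

The standard class containing all these agents is *gross substitutes* (GS): raising some prices never makes the buyer drop an item whose price is unchanged. Here counting parameters does not help. Even if all values are known and the buyer wants at most $k$ items, an unknown matroid can hide on the order of $n^{k-1}$ independent bits. The question is how much of this complexity shows up in actual purchases.

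The answer depends on how errors are counted. A shopper may take twenty items from a catalogue of fifty thousand, so predicting that he takes nothing is correct on almost every item. A useful prediction must have an error that is small *relative to the purchase*. In this paper, we determine the sample complexity of such predictions under independent prices, up to a factor depending only on accuracy and confidence. For fixed $k$, arbitrary GS agents need the same order of samples as $k$-demand agents.

### 1.1. Our Results

In Section 2, we prove a structure theorem. Fix a product distribution of prices, and consider all GS agents who buy at most $k$ items in expectation. They fall into
$$\exp\big(O_\varepsilon(n\log 2k)\big)$$
classes, such that agents in one class disagree on at most $\varepsilon k$ items in expectation. Up to the constant, this is the description length of a partition matroid with $k$ parts. The marginal price distributions are arbitrary, and there is no bound on values or prices.

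In Section 3, we turn to learning. A learner who knows $k$, but not the price distribution, reaches error $\varepsilon k$ with probability $1-\delta$ from
$$O_{\varepsilon,\delta}\Big(\frac nk\log 2k\Big)$$
samples. For small constant $\varepsilon$ and $n>2k$, we match both bounds using partition matroids and uniform prices. For fixed $k$, $\varepsilon$ and $\delta$, it follows that $O(n)$ samples suffice to predict the exact bundle with probability $1-\varepsilon$. For $k\ge3$, we show that this fails if prices may be correlated, or if the valuation is only submodular.

### 1.2. Related Work

PAC learning from revealed preferences was introduced by Beigman & Vohra (2006). Zadimoghaddam & Roth (2012) and Balcan et al. (2014) give efficient learners for structured utilities over divisible goods. The closest work is that of Zhang & Conitzer (2020). Their learner is efficient and works for every price distribution, but it concerns $k$-demand agents only. Goldberg et al. (2020) recover strong substitutes demand exactly from adaptive queries, at a cost that depends on the length of a bid list and is superpolynomial in general.

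Another line of work learns the *values* of random bundles. Balcan & Harvey (2011) show that matroid rank functions have no succinct multiplicative approximation, and Balcan et al. (2012) state the resulting learning lower bound for GS valuations. Values are easier to approximate under product distributions (Balcan & Harvey, 2011; Feldman et al., 2013). Such approximations do not determine demand, which depends on marginal values at bundles that the agent selects.

Changing one price changes a GS demand by at most two items. This bounds the total influence and suggests the low-degree method (Linial et al., 1993), which uses $n^{O(1/\varepsilon)}$ coefficients. Nor is demand close to a junta when $k\ll n$: even a unit-demand agent's decision on one item depends on all the other prices. Proposition 3(c) shows that no argument based on this two-item property alone can give our bounds.

Our proof borrows several ideas. Lemma 2 combines the junta theorem of Friedgut (1998) with a symmetrization in the spirit of Bourgain (1999). The formula in Lemma 3 is a form of the local parametrization of tropical linear spaces (Rincón, 2013). Lemma 4 uses the classical sampling arguments of Dudley and Maurey. Covering the set of gradients is a theme of Chatterjee & Dembo (2016). The first half of Lemma 5 is related to the spread lemma of Alweiss et al. (2021), and its second half is a nonlinear analogue of recovering a matrix from sampled rows and columns (Frieze et al., 2004).

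## 2. Compressing Gross Substitutes Demand

There are $n$ items and one agent with valuation $v:2^{[n]}\to\mathbb R$. The valuation is GS if, for all $X,Y$ and $i\in X\setminus Y$,
$$v(X)+v(Y)\le\max\Big\{v(X-i)+v(Y+i),\ \max_{j\in Y\setminus X}\big[v(X-i+j)+v(Y+i-j)\big]\Big\}.\tag{1}$$
This is equivalent to the usual definition in terms of prices (Fujishige & Yang, 2003). It covers *matroid-demand* agents, who value a bundle by its most valuable independent subset.

At prices $p\in(\mathbb R\cup\{\infty\})^n$, the agent buys the bundle $D(p)$ maximizing $v(S)-\sum_{i\in S}p_i$. Ties are broken by maximizing $\sum_{i\in S}2^{-i}$. On finitely many price vectors, this amounts to adding a small additive function to $v$, which preserves (1). We call $D$ a *GS demand*.

For a product distribution $\mu$ on $\mathbb R^n$, let $\mathcal G_k(\mu)$ be the set of GS demands with $\mathbb E_{p\sim\mu}|D(p)|\le k$, and let
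$$\operatorname{dist}_\mu(D,D')=\mathbb E_{p\sim\mu}|D(p)\triangle D'(p)|.$$
Logarithms are natural. Subscripts on $O$ and $\Omega$ list the parameters on which the constant may depend.

**Theorem 1.** *For every $\varepsilon>0$, $k\ge1$ and product distribution $\mu$, the set $\mathcal G_k(\mu)$ can be partitioned into $\exp(O_\varepsilon(n\log2k))$ classes, each of diameter at most $\varepsilon k$ under $\operatorname{dist}_\mu$.*

The proof replaces prices by random menus, encodes the choice from a menu by symmetric tensors, and compresses these tensors. We use the following standard fact throughout. Proofs omitted from the main text are in the appendix.

**Lemma 1.** *If the price of item $j$ is lowered, then a GS demand either stays the same, or gains $j$ and loses at most one other item.*

So raising prices never increases the size of the demand. Moreover, a purchased item remains purchased when its own price falls or other prices rise. Hence, for $p'\ge p$,
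$$|D(p)\triangle D(p')|\le 2\,|D(p)\setminus D(p')|\le2\,\big|\{i\in D(p):i\notin D(p'_i,p_{-i})\}\big|.\tag{2}$$

### 2.1. From Prices to Menus

Let $E$ be a set of $N$ *offers*. A *GS choice function* maps each menu $R\subseteq E$ to the maximizer $C(R)$ of a GS function $w:2^E\to\mathbb R$ over the subsets of $R$. We require these maximizers to be unique. Lemma 1 applies to $C$, using prices $0$ and $\infty$.

**Proposition 1.** *Let $R$ contain each offer independently with probability $\pi$, where $1/N\le\pi\le1/2$. The GS choice functions on $E$ can be partitioned into $\exp(O_\varepsilon(N\log(2\pi N)))$ classes, such that $\mathbb E|C(R)\triangle C'(R)|\le\varepsilon\pi N$ within each class.*

*Proof of Theorem 1, given Proposition 1.* We may assume $k\le n$ and $\varepsilon\le1/4$. Write $p_i=\varphi_i(u_i)$, where $\varphi_i$ is the quantile function of the $i$-th price and the $u_i$ are independent and uniform on $(0,1)$. Fix $D\in\mathcal G_k(\mu)$ and let
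$$a_i(t)=\Pr[i\in D(\varphi_i(t),p_{-i})].$$
These functions are nonincreasing, and $\sum_i\int_0^1a_i\le k$.

We first discard prices at which an item is rarely bought. Write $u=\min(u',u'')$, where all coordinates of $u'$ and $u''$ are independent with density $1/(2\sqrt{1-t})\ge1/2$. Define $b_i$ like $a_i$, with $u'$ in place of $u$. An item bought against $u_{-i}$ is also bought against both $u'_{-i}$ and $u''_{-i}$, so $a_i\le b_i^2$. Therefore
$$\sum_i\int_0^1\sqrt{a_i}\le\sum_i\int_0^1b_i\le2\,\mathbb E|D(\varphi(u'))|\le2k.$$
Let $s_i=\min(1-\varepsilon,\ \sup\{t:a_i(t)>\varepsilon^2\})$, with $\sup\emptyset=0$. Then $\sum_is_i\le k/\varepsilon^2$, and
$$\sum_i\int_{s_i}^1a_i\le\varepsilon\sum_i\int_0^1\sqrt{a_i}+\sum_i\int_{1-\varepsilon}^1a_i\le3\varepsilon k.$$

Next we discretize. Put $\pi=\varepsilon k/n$ and $t_\ell=1-(1-\pi)^\ell$. Each step of this grid has length at most $\pi$, and at least $\pi\varepsilon$ if it starts below $1-\varepsilon$. So there are integers $L_i$ with $t_{L_i}\ge s_i$ and $\sum_iL_i\le n/\varepsilon^4+n$. Increase them until their sum is $N=\lceil2n/\varepsilon^4\rceil$. Note that $1\le\pi N\le3k/\varepsilon^3$.

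Obtain $\bar p\ge p$ by rounding each $u_i$ up to the grid, and setting $\bar p_i=\infty$ if $u_i>t_{L_i}$. Given $p_{-i}$, the quantiles at which $i$ is bought form an initial interval. An item counted on the right of (2) therefore has $u_i>s_i$, or has $u_i$ among the last $\pi$ of this interval. Thus
$$\mathbb E|D(p)\triangle D(\bar p)|\le2(3\varepsilon k+n\pi)=8\varepsilon k.$$

For each $i$ and $1\le\ell\le L_i$, create an offer of item $i$ at price $\varphi_i(t_\ell)$. The vector of cheapest prices in a random menu $R$ has the law of $\bar p$. Let $w_0(X)$ be the utility of accepting the offers in $X$, or $-\infty$ if two of them concern the same item. This function satisfies (1): an offer in $X\setminus Y$ is exchanged with $Y$'s offer of the same item if there is one, and otherwise we use (1) for $v$. Perturb $w_0$ additively to break ties as the agent does, and to distinguish equally priced offers.

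The function $w(X)=\max_{X'\subseteq X}(w_0(X')-|X\setminus X'|)$ is finite and has the same maximizer on each menu. It is GS because (1) is preserved under convolution (Murota, 2003). We have thus expressed $D(\bar p)$ as the set of items in $C(R)$, for a GS choice function $C$.

Classify $D$ by the vector $(L_i)$, for which there are at most $2^{N+n}$ possibilities, and by the class of $C$ in Proposition 1 with accuracy $\varepsilon^4$. Demands in one class are within $16\varepsilon k+\varepsilon^4\pi N\le19\varepsilon k$ of each other. Rescaling $\varepsilon$ completes the proof. $\square$

### 2.2. From Menus to Symmetric Tensors

We encode $C$ by one real-valued function, in which all offers play the same role. Let $V=E\times\{+,-\}$ consist of two copies of each offer. Define $q\le1/2$ by $\pi=2q-q^2$, and put
$$\rho=2q(1-q),\qquad K=\rho|V|.$$
Then $q\le\rho$ and $\pi N\le K\le2\pi N$.

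Let $\omega\in\{0,1\}^V$ have independent coordinates of mean $q$. The set $R=R(\omega)$ of offers with at least one copy present is a random menu. Define
$$y_e=\omega_{e,+}-\omega_{e,-},\qquad f_e=\mathbf 1[e\in C(R\cup\{e\})],\qquad H(\omega)=\sum_{e\in C(R)}y_e=\sum_{e\in E}y_ef_e.$$
The function $f_e$ does not depend on the two copies of $e$. Swapping these copies negates $y_e$ and preserves $R$. Hence $\mathbb EH=0$, and for two choice functions,
$$\mathbb E(H-H')^2=\rho\sum_e\mathbb E(f_e-f'_e)^2=\frac\rho\pi\,\mathbb E|C(R)\triangle C'(R)|.\tag{3}$$

Let $\partial_aH$ be the change in $H$ when $\omega_a$ goes from $0$ to $1$. Write $\nabla H=(\partial_aH)_{a\in V}$, and write $\partial_A$ for the iterated difference over $A\subseteq V$. We have the orthogonal expansion
$$H=\sum_At(A)\chi_A,\qquad\chi_A(\omega)=\prod_{a\in A}(\omega_a-q),\qquad t(A)=\mathbb E\,\partial_AH,$$
in which $\mathbb E\chi_A^2=(\rho/2)^{|A|}$. By Lemma 1, $\partial_aH$ is an integer in $[-2,2]$. So for every nonempty $A$,
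$$\sum_{B\subseteq V\setminus A}(\rho/2)^{|B|}\,t(A\cup B)^2=\mathbb E(\partial_AH)^2\le4^{|A|}.\tag{4}$$
Summing over singletons gives $\sum_A|A|(\rho/2)^{|A|}t(A)^2\le2K$, and hence
$$\sum_{|A|>d_0}(\rho/2)^{|A|}\,t(A)^2\le2K/d_0.\tag{5}$$

A *$d$-tensor* will mean a symmetric real array on $V^d$ that vanishes whenever two indices coincide. Let $T_d$ be the $d$-tensor with entries $t(\{a_1,\dots,a_d\})$ at distinct indices. For any array $T$ on $V^d$, including a vector, let
$$\|T\|^2=\rho^d\sum T(a_1,\dots,a_d)^2.$$
Throughout, $x=(x^2,\dots,x^d)$ denotes vectors in $\{0,\pm1\}^V$ whose entries are independent and equal each of $\pm1$ with probability $\rho/2$. The *output* of $T$ is the vector
$$T[x](a)=\sum_{a_2,\dots,a_d}T(a,a_2,\dots,a_d)\,x^2_{a_2}\cdots x^d_{a_d}.$$
By orthogonality, $\mathbb E\|T[x]\|^2=\|T\|^2$.

We need two properties of $T_d$. The first is that its small entries are negligible.

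**Lemma 2.** *For all $d$ and $\alpha>0$, there is $\kappa=\kappa(d,\alpha)\in(0,1]$ such that rounding each entry of $T_d$ to the nearest multiple of $\kappa$ gives a tensor $T$ with $\|T-T_d\|^2\le\alpha K$.*

The second is that $T_d$ has few essentially different outputs. This rests on a counting lemma.

**Lemma 3.** *Let $Z\subseteq E$ and let $r\ge1$ be an integer. As $\omega$ ranges over the points with $|R(\omega)|\le r$, the restriction of $\nabla H(\omega)$ to $Z\times\{+,-\}$ takes at most $(2+|Z|/r)^{O(r)}$ values.*

This is where we use more of (1) than Lemma 1 provides. The idea is that, for each menu, the marginal values of all new offers in $Z$ are determined by $r+1$ of them, through the formula that describes a unit-demand agent. Which offer is displaced by a newcomer can be tested by perturbing the values slightly. The count then reduces to counting the behaviors of a unit-demand agent with $O(r)$ items.

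**Lemma 4.** *For all $d$ and $\alpha>0$, there is a set $\mathcal U\subseteq\mathbb R^V$ with $\log|\mathcal U|=O_{d,\alpha}(K)$ and $\mathbb E\min_{u\in\mathcal U}\|T_d[x]-u\|^2\le\alpha K$.*

The input $x$ has entropy of order $K\log(1/\rho)$. The point of Lemma 4 is that the logarithm disappears from the output.

### 2.3. The Tensor Compression Lemma

After rounding, $T_d$ may still have on the order of $|V|\rho^{-(d-1)}$ nonzero entries. We now show that it can be approximately reconstructed from $O(|V|)$ of them.

**Lemma 5.** *Fix $d$, $\alpha>0$, $L\ge1$ and a finite set $\Lambda\subset\mathbb R$. Suppose $K=\rho|V|\ge1$. Consider the $d$-tensors $T$ with entries in $\Lambda$ such that:*

- *(i) every slice obtained by fixing at least one index and leaving $\ell$ indices free has at most $L\rho^{-\ell}$ nonzero entries;*
- *(ii) some set $\mathcal U$, which may depend on $T$, satisfies $\log|\mathcal U|\le LK$ and $\mathbb E\min_{u\in\mathcal U}\|T[x]-u\|^2\le\alpha K$.*

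*These tensors can be covered by $\exp(O_{d,\alpha,L,\Lambda}(|V|\log2K))$ balls of squared radius $16^{d+3}\alpha K$.*

*Proof.* For $d=1$, list all the tensors. Assume $d\ge2$, and let implicit constants depend on $d,\alpha,L,\Lambda$. We first replace $\mathcal U$ by a codebook with a short description. We then use this codebook to rebuild $T$, one index at a time.

**Moments.** Call $(a_1,\dots,a_d)$ *active* if $T$ is nonzero there and $x^c_{a_c}\ne0$ for all $c\ge2$. Let $n_a$ count the active tuples with $a_1=a$, so that $|T[x](a)|=O(n_a)$.

Condition on at most two specified tuples being active. In any further tuple, each $a_c$ with $c\ge2$ either repeats the $c$-th index of a specified tuple or is new. For each pattern with $\ell$ new indices, (i) leaves at most $L\rho^{-\ell}$ tuples, each active with probability $\rho^\ell$. The conditional mean of $n_a$ is therefore at most $3^dL$. It follows that
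$$\mathbb E\,n_a^s\le(3^dL)^s\qquad(s=1,2,3).\tag{6}$$

For $c\ge2$, let $m_{c,j}$ be $\rho$ times the number of nonzero entries with $a_c=j$ and with $x^{c'}_{a_{c'}}\ne0$ for all $c'\notin\{1,c\}$. This variable is independent of $x^c$. By the symmetry of $T$, it is a conditional expectation of a copy of $n_j$: introduce one more input $x^1$ and average over it. Hence $\mathbb E\,m_{c,j}^2=O(1)$.

**A short codebook.** Let $U$ be the point of $\mathcal U$ nearest to $T[x]$. Given $U$, draw a fresh input $x'$ from the conditional law of $x$, one coordinate at a time, as follows. Let $\beta_{c,j}$ be the probability that coordinate $(c,j)$ is nonzero, given $U$ and the coordinates already drawn. Make it nonzero exactly when $\xi_{c,j}<\beta_{c,j}$, where the $\xi_{c,j}$ are fresh independent uniform variables on $(0,1)$. Draw its sign from the conditional law, using separate randomness. Then $(U,x')$ has the law of $(U,x)$.

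For a large constant $b$, let
$$Z=\{j\in V:\xi_{c,j}<b\rho\text{ for some }c\}.$$
This set is independent of $x$. It contains each $j$ independently, with probability at most $db\rho$. Let $J$ be the set of nonzero coordinates $(c,j)$ of $x'$ with $j\notin Z$. A coordinate can belong to $J$ only if $\beta_{c,j}>b\rho$.

Write $\mathrm{kl}$ for binary relative entropy. The chain rule and data processing give
$$\sum_{c,j}\mathbb E\,\mathrm{kl}(\beta_{c,j}\,\|\,\rho)\le I(U;x)\le LK.$$
For $\beta>b\rho$ we have $\mathrm{kl}(\beta\|\rho)\ge\beta\log(\beta/\rho)-\beta\ge\beta(\log b-1)$. Therefore $\mathbb E|J|\le LK/(\log b-1)$.

Let $x''$ be $x'$ with the coordinates in $J$ set to zero. Evaluate $n_a$ and $m_{c,j}$ at $x'$, and let $n'_a\le n_a$ count those active tuples with $a_1=a$ that use a coordinate in $J$. By Cauchy–Schwarz,
$$\mathbb E\,\rho\sum_an'_a\le\mathbb E\sum_{(c,j)\in J}m_{c,j}\le(\mathbb E|J|)^{1/2}\Big(\rho\sum_{c,j}\mathbb E\,m_{c,j}^2\Big)^{1/2}=O\big(K(\log b)^{-1/2}\big).$$
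Using Cauchy–Schwarz again, with (6),
$$\mathbb E\|T[x']-T[x'']\|^2\le O(1)\Big(\mathbb E\,\rho\sum_an'_a\Big)^{1/2}\Big(\mathbb E\,\rho\sum_an_a^3\Big)^{1/2}=O\big(K(\log b)^{-1/4}\big).$$
The constants here do not depend on $b$. Fix $b$ so that the last bound is at most $\alpha K$.

By (6), clipping the entries of $T[x'']$ to $[-B,B]$ causes mean squared error $O(K/B)$. Fix $B$ so that this is also at most $\alpha K$. Let the codebook $\mathcal L$ consist of the clipped outputs $T[z]$ over all inputs $z$ that have entries in $\{0,\pm1\}$ and are supported on $Z$. Apply the triangle inequality along $T[x]$, $U$, $T[x']$, $T[x'']$ and the clipped $T[x'']$. This gives $\mathbb E\min_{u\in\mathcal L}\|T[x]-u\|^2\le16\alpha K$, where the expectation is over $x$ and $Z$.

We also have $\mathbb E|Z|=O(K)$. By (i), the expected number of nonzero entries of $T$ in $V\times Z^{d-1}$ is $O(|V|)$. By Markov's inequality, we can fix $Z$ so that all three bounds hold up to a factor of $4$. In particular,
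$$\mathbb E_x\min_{u\in\mathcal L}\|T[x]-u\|^2\le64\alpha K,\qquad\log|\mathcal L|=O(K).\tag{7}$$
The codebook is determined by $Z$ and by $O(|V|)$ nonzero entries among $|V||Z|^{d-1}$ positions. So only $\exp(O(|V|\log2K))$ codebooks occur.

**Rebuilding the tensor.** Let $b'\ge1$ be another large constant. Let $Y_1,\dots,Y_d$ be independent subsets of $V$, each containing every element independently with probability $\theta=\min(1,b'\rho)$. Let $T^{(c)}$ be the restriction of $T$ to $V^c\times Y_{c+1}\times\dots\times Y_d$. In norms of such arrays, an index ranging over $V$ carries weight $\rho$, and an index ranging over a sampled set carries weight $\rho/\theta$. We write $\|\cdot\|_{Y_c}$ for this norm on vectors restricted to $Y_c$.

Sampling does not shrink distances between codewords by much. Let
$$\Gamma_c=\max_{u,u'\in\mathcal L}\big(\|u-u'\|^2-\|u-u'\|_{Y_c}^2\big).$$
This is zero if $\theta=1$. Otherwise, $S=\|u-u'\|^2_{Y_c}$ has mean $\|u-u'\|^2$, and it is a sum of independent nonnegative terms whose second moments total at most $16B^4K/b'$. Thus $\log\mathbb Ee^{s(\mathbb ES-S)}\le8s^2B^4K/b'$ for $s>0$, and
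$$\mathbb E\,\Gamma_c\le\frac{2\log|\mathcal L|}{s}+\frac{8sB^4K}{b'}.$$
Take $s=\sqrt{b'}$, and fix $b'$ so that $\mathbb E\,\Gamma_c\le\alpha K$.

The decoder receives $\mathcal L$, the sets $Y_c$, and $T^{(0)}$. It sets $\widehat T^{(0)}=T^{(0)}$ and performs stages $c=1,\dots,d$.

In stage $c$, consider an input $z=(z^{c'})_{c'\ne c}$ with independent symmetric entries in $\{0,\pm1\}$. For $c'<c$, entries are nonzero with probability $\rho$. For $c'>c$, they are nonzero with probability $\rho/\theta$ on $Y_{c'}$, and vanish elsewhere. Contracting $\widehat T^{(c-1)}$ with $z$ gives a vector $\tilde g(z)\in\mathbb R^{Y_c}$. Let $\hat g(z)\in\mathbb R^V$ be the codeword nearest to $\tilde g(z)$ under $\|\cdot\|_{Y_c}$. The decoder projects the function $z\mapsto\hat g(z)$ orthogonally onto the functions that are linear in each $z^{c'}$. The coefficients of this projection form $\widehat T^{(c)}$.

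To bound the error, let $g(z)=T[z]$. By symmetry, this function has coefficient array $T^{(c)}$. Orthogonality gives
$$\|\widehat T^{(c)}-T^{(c)}\|^2\le\mathbb E_z\|\hat g-g\|^2,\qquad\mathbb E_z\|\tilde g-g\|_{Y_c}^2=\|\widehat T^{(c-1)}-T^{(c-1)}\|^2.$$
Let $u=u(z)$ be the codeword nearest to $g$ in the full norm. After averaging over the sampled sets, $z$ has the law of $x$ and is independent of $Y_c$. So (7) gives
$$\mathbb E\|u-g\|_{Y_c}^2=\mathbb E\|u-g\|^2\le64\alpha K.$$
By the choice of $\hat g$, we have $\|\hat g-u\|_{Y_c}\le2\|u-\tilde g\|_{Y_c}$. Hence
$$\|\hat g-g\|^2\le2\|u-g\|^2+2\Gamma_c+16\|u-g\|_{Y_c}^2+16\|g-\tilde g\|_{Y_c}^2.$$
The mean squared error after stage $c$ therefore satisfies $\mathrm{err}_c\le16\,\mathrm{err}_{c-1}+1154\,\alpha K$. Since $\mathrm{err}_0=0$, we obtain $\mathrm{err}_d\le77\cdot16^d\alpha K$.

Finally, $\mathbb E\sum_c|Y_c|=O(K)$, and by (i), $T^{(0)}$ has $O(K)$ nonzero entries in expectation. Fix the sets $Y_c$ so that these two bounds and the error bound hold up to a factor of $4$. The decoder's input then has $\exp(O(|V|\log2K))$ possible values, and its output is within squared distance $16^{d+3}\alpha K$ of $T$. $\square$

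*Proof of Proposition 1.* Let $d_0=\lceil1/\varepsilon\rceil$. For each $d\le d_0$, put $\alpha_d=\varepsilon/(16^{d+3}d_0)$, and round $T_d$ as in Lemma 2 with accuracy $\alpha_d$.

The rounded entries are multiples of $\kappa$ of absolute value at most $2^d+1$. A nonzero one comes from an entry of absolute value at least $\kappa/2$. So (4) gives condition (i) of Lemma 5 whenever $L\ge4^{d+1}d!/\kappa^2$. Lemmas 2 and 4 give condition (ii) with $\alpha=4\alpha_d$ and $L=O_\varepsilon(1)$.

Classify $C$ by recording, for each $d\le d_0$, a ball that contains its rounded tensor. There are $\exp(O_\varepsilon(|V|\log2K))$ classes. Within a class, $\|T_d-T'_d\|^2\le36\varepsilon K/d_0$ for each $d\le d_0$. By (5),
$$\mathbb E(H-H')^2\le\sum_{d\le d_0}\|T_d-T_d'\|^2+8K/d_0\le44\varepsilon K.$$
By (3), $\mathbb E|C(R)\triangle C'(R)|\le88\varepsilon\pi N$. Rescaling $\varepsilon$ completes the proof. $\square$

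## 3. PAC Learning under Independent Prices

In this section, the learner knows $n$ and $k\in[1,n]$. She observes independent samples $(p,D(p))$ with $p\sim\mu$, where the product distribution $\mu$ and the demand $D\in\mathcal G_k(\mu)$ are both unknown. With probability at least $1-\delta$, she must output a predictor $h$ with $\operatorname{dist}_\mu(h,D)\le\varepsilon k$.

### 3.1. Learnability by ERM over a Net

The learner estimates the price distribution, and then performs empirical risk minimization (ERM) over the classes of Theorem 1.

**Algorithm 1** ERM over a Net

1. **Input:** a parameter $\eta$, and two batches of $m$ samples.
2. Let $\hat\mu$ be the product of the empirical price marginals of the first batch.
3. Use Theorem 1 to partition $\mathcal G_{2k}(\hat\mu)$ into classes of diameter at most $\eta k$. Let $\mathcal N$ contain one member of each class.
4. **Output** an $h\in\mathcal N$ minimizing the average of $|h(p)\triangle D(p)|$ over the second batch.

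**Theorem 2.** *Let $\varepsilon,\delta\in(0,1)$. For suitable $\eta$ and $m=O_{\varepsilon,\delta}((n/k)\log2k)$, the following holds for every product distribution $\mu$ and every $D\in\mathcal G_k(\mu)$. With probability at least $1-\delta$, Algorithm 1 outputs a GS demand $h$ with $\operatorname{dist}_\mu(h,D)\le\varepsilon k$.*

We need two lemmas. The first says that $\hat\mu$ can replace $\mu$ for all GS demands at once. The second makes each sample worth about $k$ observations.

**Lemma 6.** *For some $m_0=O_\eta(n/k)$ and all $m\ge m_0$, the following holds with probability at least $1-\eta$. There is a coupling of $p\sim\mu$ and $\hat p\sim\hat\mu$ under which every GS demand $h$ satisfies*
$$\mathbb E|h(p)\triangle h(\hat p)|\le\eta\big(k+\mathbb E|h(p)|+\mathbb E|h(\hat p)|\big).$$

**Lemma 7.** *Let $D$ and $h$ be GS demands, and let $p$ have independent coordinates. Put $X=|D(p)\triangle h(p)|$ and $S=|D(p)|+|h(p)|$. For $0\le\lambda\le1/8$,*
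$$\log\mathbb Ee^{\lambda(\mathbb EX-X)}\le70\lambda^2\,\mathbb ES.$$

*Proof of Theorem 2.* Take $\eta=(\min(\varepsilon,\delta)/12)^2$, and fix a first batch for which the conclusion of Lemma 6 holds. Then $D\in\mathcal G_{2k}(\hat\mu)$ and $\mathcal N\subseteq\mathcal G_{3k}(\mu)$. The representative $h^*$ of the class of $D$ satisfies
$$\operatorname{dist}_\mu(h^*,D)\le6\eta k+\eta k+4\eta k=11\eta k.$$
With probability at least $1-\sqrt\eta$, its empirical loss is at most $11\sqrt\eta\,k$.

For $h\in\mathcal N$, apply Lemma 7 with $\mathbb ES\le4k$ and $\lambda=\eta/560$. The empirical loss of $h$ falls more than $\eta k$ below $\operatorname{dist}_\mu(h,D)$ with probability at most $\exp(-mk\eta^2/1120)$. Since $\log|\mathcal N|=O_\eta(n\log2k)$, the stated sample size makes the union of these events have probability at most $\eta$.

So the output has error at most $12\sqrt\eta\,k\le\varepsilon k$, except with probability at most $3\sqrt\eta\le\delta$. $\square$

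A wrong bundle differs from the right one in at least one item. Using accuracy $\varepsilon/k$ therefore gives a guarantee for the loss studied by Zhang & Conitzer (2020).

**Corollary 1.** *Under independent prices, $O_{k,\varepsilon,\delta}(n)$ samples from a GS agent who buys at most $k$ items in expectation suffice to find, with probability at least $1-\delta$, a predictor with $\Pr_p[h(p)\ne D(p)]\le\varepsilon$.*

### 3.2. Matching Lower Bounds

The dependence on $n$ and $k$ in Theorems 1 and 2 is forced by very simple agents.

**Proposition 2.** *Let $k\ge1$ and $n>2k$ be integers, and let prices be independent and uniform on $[0,1]$. There are $\exp(\Omega(n\log2k))$ matroid-demand agents, each with a partition matroid of rank $k$, whose pairwise distances exceed $k/2500$. Learning them with $\varepsilon=10^{-4}$ and $\delta=1/4$ requires $\Omega((n/k)\log2k)$ samples.*

*Proof.* The agent wants at most one item from each of $k$ parts. Each part contains a fixed *anchor* of value $1/2$. From the other items, form $b=\lfloor(n-k)/(k+1)\rfloor$ groups of size $k+1$. Together these contain $n'=b(k+1)\ge n/4$ items.

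A labeling $\sigma$ assigns the labels $0,\dots,k$ bijectively within each group. An item with label $j\ge1$ lies in part $j$ and has value $\gamma=1/(4b)$. All remaining items have value $0$ and lie in part $1$.

There are $((k+1)!)^b\ge(k+1)^{n'/2}$ labelings. At most $(50e(k+1))^{n'/50}\le(k+1)^{n'/4}$ of them lie within Hamming distance $n'/50$ of a given one. So there is a family of $P\ge(k+1)^{n'/4}$ labelings with pairwise Hamming distances above $n'/50$.

Suppose $\sigma_i\ne\sigma'_i$, say with $\sigma_i\ne0$. Consider the following independent events:

- $p_i<\gamma$, and the other $b-1$ items with label $\sigma_i$ under $\sigma$ cost more than $\gamma$;
- the anchor of part $\sigma_i$ costs more than $1/2$;
- if $\sigma'_i\ne0$, the anchor of part $\sigma'_i$ costs less than $1/4$.

They occur together with probability at least $3\gamma/32$, and then $i$ is bought under $\sigma$ but not under $\sigma'$. Agents in the family are therefore at distance at least $(n'/50)(3\gamma/32)>k/2500$.

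A successful learner thus identifies a uniformly random member of the family with probability at least $3/4$. Only anchors and grouped items priced below $\gamma$ are ever bought. So the entropy of a purchase given the prices is at most $(k+n'\gamma)\log2\le2k$. With $m$ samples, Fano's inequality gives $2km\ge\frac34\log P-\log2$. Also $m\ge1$, since $P\ge2$. These two bounds prove the claim. $\square$

For $k=1$ these are unit-demand agents. So in the worst case over values, independent prices do not remove the linear dependence on $n$ from the bound of Zhang & Conitzer (2020).

### 3.3. The Role of the Assumptions

Independence and the exchange property (1) are both needed to keep the exponent of $n$ from growing with $k$.

**Proposition 3.** *Fix $k\ge3$. There is $\varepsilon_k>0$ such that, for large $n$, predicting the exact bundle with error $\varepsilon_k$ and confidence $3/4$ requires:*

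- *(a) $\Omega_k(n^{k-1})$ samples for rank-$k$ matroid-demand agents, under a known correlated price distribution;*
- *(b) $\Omega_k(n^k)$ samples for monotone submodular agents who buy at most $k$ items, under known i.i.d. prices;*
- *(c) $\Omega_k(n^{k-1})$ samples for choice rules that obey the conclusion of Lemma 1 and choose at most $k$ items in expectation, under known independent prices with two levels.*

*Proof.* In each case we give a family $\mathcal S$ of sets and an agent for every $\mathcal A\subseteq\mathcal S$. For each $S\in\mathcal S$ there will be a price event of probability $\Omega_k(1/|\mathcal S|)$ on which the purchase reveals whether $S\in\mathcal A$, and these events will be disjoint. The entropy of a purchase given the prices will be $O_k(1)$. There are $\exp(\Omega(|\mathcal S|))$ subfamilies that pairwise differ on a constant fraction of $\mathcal S$. Fano's inequality then gives a lower bound of $\Omega_k(|\mathcal S|)$.

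(a) Group the $k$-subsets of $[n]$ by their sum modulo $n$, and let $\mathcal S$ be a largest group (Graham & Sloane, 1980). No two of its members share $k-1$ elements. Hence the $k$-sets outside $\mathcal A$ are the bases of a sparse paving matroid (Knuth, 1974). Give each item value $1$. Draw $S\in\mathcal S$ uniformly, and post price $1/2$ on $S$ and $2$ elsewhere. The agent buys all of $S$ exactly when $S\notin\mathcal A$.

(b) Let $\mathcal S$ consist of all $k$-sets, and let $v(S)=\min(|S|,k)-\frac12\mathbf 1[S\in\mathcal A]$. Marginal values equal $1$ at sets of size below $k-1$. They lie in $\{1/2,1\}$ at size $k-1$, lie in $\{0,1/2\}$ at size $k$, and vanish afterwards. So $v$ is monotone and submodular. Let each price be $3/4$ with probability $k/n$, and $2$ otherwise. The agent buys at most $k$ items, all of them cheap. If the cheap items form the set $S\in\mathcal S$, he buys all of them exactly when $S\notin\mathcal A$.

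(c) Let $\mathcal S$ consist of the $(k-1)$-subsets of $[n-1]$. Each item of $[n-1]$ is cheap with probability $(k-1)/(n-1)$, and item $n$ has a fixed price. The rule takes the set $S$ of cheap items in $[n-1]$. It also takes item $n$ if $|S|<k-1$ or $S\in\mathcal A$. Making an item cheap adds that item and can displace only item $n$. $\square$

## 4. Future Directions

The main open question is computational: can the sample bound of Theorem 2 be attained in time $O_\varepsilon(1)\cdot\mathrm{poly}(n)$? Our constants are also very large, and we do not know their true dependence on $\varepsilon$. Finally, Proposition 3(a) uses strongly correlated prices. It would be useful to know how much correlation Theorem 1 can tolerate.

## A. Omitted Proofs

*Proof of Lemma 1.* We may assume there are no ties. Let $Y$ and $X$ be the demands before and after the change. If $j\in Y$ or $j\notin X$, then $X=Y$. Otherwise apply (1) to $j\in X\setminus Y$. This gives bundles $X'\not\ni j$ and $Y'\ni j$, where $Y'$ is $Y+j$ with at most one item removed. The utility of $X'$ at the old prices, plus that of $Y'$ at the new prices, is at least the sum of the two optimal utilities. So both are optimal, and $X=Y'$. $\square$

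*Proof of Lemma 2.* Let $\psi(s)=\min_{s'}(\kappa|s'|+(s-s')^2)$. This function is even and convex, and it satisfies
$$\min(s^2,\kappa^2/4)\le\psi(s)\le\min(s^2,\kappa|s|),\qquad\psi(s_1+\dots+s_d)\le d\sum_i\psi(s_i).$$
In particular, $\psi(s)$ bounds the squared error of rounding $s$.

Consider any $f:\{0,1\}^V\to\{0,1\}$, and put $\operatorname{Inf}(f)=\rho\sum_a\mathbb E(\partial_af)^2$. Draw independent copies $\omega,\omega'$. Define $F$ on the uniform cube $\{\pm1\}^V$ by evaluating $f$ at the point that uses $\omega_a$ where the $a$-th sign is positive, and $\omega'_a$ elsewhere. With $f$ extended multilinearly, the Fourier coefficients of $F$ are
$$\widehat F(A)=\prod_{a\in A}\frac{\omega_a-\omega'_a}2\cdot\partial_Af\Big(\frac{\omega+\omega'}2\Big).$$
The last factor does not depend on the coordinates in $A$, and it has mean $\mathbb E\,\partial_Af$. By Jensen's inequality, for $\ell=d-1$,
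$$\rho^\ell\sum_{|A|=\ell}\psi(\mathbb E\,\partial_Af)\le\mathbb E\sum_{|A|=\ell}\psi\big(2^\ell\widehat F(A)\big).$$
Moreover, $\mathbb E\sum_A|A|\widehat F(A)^2=\operatorname{Inf}(f)/4$.

Friedgut's theorem gives, for each $\eta>0$, a number $M=M(\eta)\ge1$ with the following property. Every Boolean $F$ with $\sum_A|A|\widehat F(A)^2\le1/\eta$ is within squared $L^2$ distance $\eta$ of a function of $M$ coordinates. For such $F$, the sum on the right is at most $2^d\kappa M^d+4^d\eta$. The hypothesis fails with probability at most $\eta\operatorname{Inf}(f)$, and the sum is always at most $4^d$. Thus
$$\rho^\ell\sum_{|A|=\ell}\psi(\mathbb E\,\partial_Af)\le2^d\kappa M^d+4^d\eta\,(1+\operatorname{Inf}(f)).\tag{8}$$

A new offer displaces at most one offer that is present, so
$$\sum_e\operatorname{Inf}(f_e)=\sum_a\mathbb E\sum_ey_e^2(\partial_af_e)^2\le|V|.$$
Since $y_e=(\omega_{e,+}-q)-(\omega_{e,-}-q)$, we have $t(A)=\sum_{a=(e,\pm)\in A}\pm\,\mathbb E\,\partial_{A-a}f_e$. Summing (8) over both copies of every offer gives
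$$\|T-T_d\|^2\le d!\,\rho^d\sum_{|A|=d}\psi(t(A))\le d\cdot d!\,\big(2^d\kappa M^d+3\cdot4^d\eta\big)K.$$
Choose $\eta$ small, and then $\kappa$ small. $\square$

*Proof of Lemma 3.* Write $R=R(\omega)$. First record $Z\cap R$ and the gradient entries at its copies. There are at most $25^r\sum_{i\le r}\binom{|Z|}i$ possibilities.

For $j\in Z_0=Z\setminus R$, let $\Delta_j=y_e$ if adding $j$ to $R$ displaces $e$, and let $\Delta_j=0$ if it displaces nothing. Then $\partial_{(j,\pm)}H=\pm f_j-\Delta_j$. It remains to count the vectors $(f_j,\Delta_j)_{j\in Z_0}$.

Let $W$ be a set of $s=r+1$ dummy elements, and put $\nu(X)=w(X\cap E)$ for $s$-subsets $X$ of $E\cup W$. This is a valuated matroid. That is, for $s$-sets $X,Y$ and $j\in X\setminus Y$, some $i\in Y\setminus X$ satisfies
$$\nu(X)+\nu(Y)\le\nu(X-j+i)+\nu(Y+j-i).\tag{9}$$
This standard fact follows from two properties of GS functions (Murota & Shioura, 2018):

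- If $|X|\le|Y|$, then (1) holds without the first term of the maximum.
- If $|X|<|Y|$, then $w(X)+w(Y)\le w(X+i)+w(Y-i)$ for some $i\in Y\setminus X$.

Indeed, if $Y\setminus X$ contains a dummy, then (9) follows from (1), or by swapping two dummies. Otherwise $|X\cap E|\le|Y\cap E|$, strictly so if $j$ is a dummy, and the two properties apply.

For $\tau\ge0$ and $j\in Z_0\cup W$, define
$$g_\tau(j)=\max\Big\{\nu(X+j)+\tau\sum_{e\in X\cap R}y_e\ :\ X\subseteq(R\cup W)-j,\ |X|=s-1\Big\}.$$
On $W$, this function has the constant value $\gamma_\tau=\max_{X\subseteq R}(w(X)+\tau\sum_{e\in X}y_e)$.

Choose an $s$-set $I=I_\tau\subseteq Z_0\cup W$ maximizing $\nu(I)-\sum_{i\in I}g_\tau(i)$. We claim that, for $j\in Z_0\setminus I$,
$$g_\tau(j)=\max_{i\in I}\big(g_\tau(i)+\nu(I-i+j)-\nu(I)\big).\tag{10}$$
The inequality $\ge$ is the optimality of $I$. For the other direction, let $X$ attain $g_\tau(j)$, and apply (9) to $X+j$ and $I$. This gives $i\in I\setminus X$ with $\nu(X+j)+\nu(I)\le\nu(X+i)+\nu(I-i+j)$. Since $X$ is admissible in the definition of $g_\tau(i)$, the claim follows.

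So $g_\tau(j)=\max_{i\in I}(g_\tau(i)+A_{ij})$ on $Z_0$, where the matrix $A$ depends on $\omega$ only through $Z_0$ and $I$. For $j\in I$, we take $A_{jj}=0$ and $A_{ij}=-\infty$ for $i\ne j$.

Let $G_\tau(j)=\max(g_\tau(j),\gamma_\tau)$, which is the perturbed optimum on the menu $R+j$. For sufficiently small $\tau>0$, the maximizers remain $C(R+j)$. Hence
$$f_j=\mathbf 1[G_0(j)>\gamma_0],\qquad G_\tau(j)-G_0(j)=\tau(H(\omega)-\Delta_j).$$
So $(f_j,\Delta_j)$ is determined by three tests: $G_0(j)>\gamma_0$, and $G_\tau(j)>G_0(j)+\tau(H(\omega)\pm\frac12)$.

Fix $Z_0$, $I_0$ and $I_\tau$. Each test compares two maxima with at most $2s+2$ terms altogether. Every term has the form $z_i+A_{ij}$, where $A$ is a fixed matrix and $z$ is a real vector not depending on $j$. Let $i_j$ be the index of the largest term, with ties broken by a fixed order that favors the right-hand side. The sequence $(i_j)$ determines the outcomes of the test.

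This sequence is in turn determined by how often each index occurs in it. To see this, suppose $z$ and $z'$ give sequences $(i_j)$ and $(i'_j)$ with the same counts. Adding the two optimality conditions gives $(z-z')_{i_j}\ge(z-z')_{i'_j}$. By the tie-breaking rule, the inequality is strict if $i_j\ne i'_j$. The two sides have the same sum over $j$, so the sequences coincide.

The total number of restrictions is therefore at most
$$25^r\Big(\sum_{i\le r}\binom{|Z|}i\Big)\binom{|Z|+s}s^2\binom{|Z|+2s+2}{2s+2}^3=(2+|Z|/r)^{O(r)}.\qquad\square$$

*Proof of Lemma 4.* The case $d=1$ is trivial, so let $d\ge2$. We first cover the gradients. Fix a small $\gamma>0$, and put $r=\lceil K/\gamma\rceil$. Among the gradients at points with $|R(\omega)|\le r$, choose a maximal family $\mathcal P$ in which any two members differ at copies of more than $\gamma N$ offers.

With positive probability, $z=\lceil2\gamma^{-1}\log|\mathcal P|\rceil$ independent uniform offers distinguish all pairs in $\mathcal P$. Lemma 3 then gives $\log|\mathcal P|\le O(r)\log(2+z/r)$, which implies $\log|\mathcal P|=O_\gamma(K)$.

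Let $g(\omega)$ be the member of $\mathcal P$ nearest to $\nabla H(\omega)$. The squared distance between them is at most $16\gamma K$ if $|R(\omega)|\le r$, and is always at most $16K$. So for *any* random point $\omega$ with $\mathbb E\sum_a\omega_a\le K$,
$$\mathbb E\|\nabla H(\omega)-g(\omega)\|^2\le32\gamma K.$$

Next, extend $\nabla H$ multilinearly to $[0,1]^V$. Let $\zeta$ be any random point of this cube whose coordinates have mean $q$. Then $\nabla H(\zeta)$ is the conditional mean of $\nabla H(\omega)$, where $\omega$ is obtained by rounding the coordinates of $\zeta$ independently. Averaging $g$ over $\lceil1/\gamma\rceil$ independent roundings approximates $\nabla H(\zeta)$ with mean squared bias at most $32\gamma K$ and variance at most $4\gamma K$. The set $\mathcal P'$ of all such averages thus satisfies
$$\log|\mathcal P'|=O_\gamma(K),\qquad\mathbb E\min_{u\in\mathcal P'}\|\nabla H(\zeta)-u\|^2\le36\gamma K.\tag{11}$$

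Finally, we recover $T_d[x]$ by finite differences. Write $x^c=\omega^{c,0}-\omega^{c,1}$, where all coordinates of all these points are independent Bernoulli variables of mean $q$. Let $0<h\le1/d$. For $\sigma\in\{0,1\}^{\{2,\dots,d\}}$, put
$$\zeta_\sigma=q\mathbf 1+h\sum_{c=2}^d(\omega^{c,\sigma_c}-q\mathbf 1)\in[0,1]^V,\qquad G=h^{-(d-1)}\sum_\sigma(-1)^{|\sigma|}\nabla H(\zeta_\sigma).$$
Expanding gives
$$G(a)=\sum_{B_2,\dots,B_d}h^{|B|-d+1}\,t(B+a)\prod_{c=2}^d\big(\chi_{B_c}(\omega^{c,0})-\chi_{B_c}(\omega^{c,1})\big),$$
where the $B_c$ range over disjoint nonempty subsets of $V-a$, and $B$ is their union.

The terms with $|B|=d-1$ sum to $T_d[x](a)$. The products are mutually orthogonal and have second moment $2^{d-1}(\rho/2)^{|B|}$. Each $B$ has at most $d^{|B|}$ such ordered partitions. Since $h^2d\le1$, (4) yields
$$\mathbb E\|G-T_d[x]\|^2\le2(2d)^dh^2K.$$
Choose $h$ to make this at most $\alpha K/4$.

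Let $\mathcal U$ consist of all vectors $h^{-(d-1)}\sum_\sigma(-1)^{|\sigma|}u_\sigma$ with $u_\sigma\in\mathcal P'$. By (11), a sufficiently small $\gamma=\gamma(d,\alpha)$ gives $\mathbb E\min_{u\in\mathcal U}\|G-u\|^2\le\alpha K/4$. The triangle inequality completes the proof. $\square$

*Proof of Lemma 6.* Write the observed prices of item $i$ as $\varphi_i(U_i^1),\dots,\varphi_i(U_i^m)$, with independent uniform variables $U_i^t$. Let $\lambda_i$ be the empirical measure of these variables. Put $\gamma=\eta/4$ and
$$r_i=\sup_J\Big(\big|\lambda_i(J)-|J|\big|-\gamma|J|\Big)^+,$$
where $J$ ranges over initial intervals of $(0,1)$. If $N_\ell$ counts the $U_i^t$ below $\ell/m$, then almost surely
$$mr_i\le2+\sum_{\ell=1}^m(|N_\ell-\ell|-\gamma\ell)^+.$$
Each $N_\ell$ is binomial with mean $\ell$, so Chernoff bounds give $\mathbb Er_i=O_\gamma(1/m)$. For a suitable $m_0=O_\eta(n/k)$, Markov's inequality gives $\sum_ir_i\le\gamma k$ with probability at least $1-\eta$. Fix such a sample.

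Draw independent uniform $u_i$, and let $\hat u_i$ be the $\lceil mu_i\rceil$-th smallest of the $U_i^t$. Set $p=\varphi(u)$, $\hat p=\varphi(\hat u)$ and $p^*=\max(p,\hat p)$.

Given $p_{-i}$, let $J$ be the initial interval of quantiles at which $h$ buys $i$. The events $u_i\in J$ and $\hat u_i\in J$ are nested, so
$$\Pr[u_i\in J,\ \hat u_i\notin J]=(|J|-\lambda_i(J))^+\le\gamma|J|+r_i.$$
By (2), $\mathbb E|h(p)\triangle h(p^*)|\le2\gamma(\mathbb E|h(p)|+k)$.

Conditioning on $\hat p_{-i}$ instead, and using $(\lambda_i(J)-|J|)^+\le\gamma\lambda_i(J)+r_i$, gives $\mathbb E|h(\hat p)\triangle h(p^*)|\le2\gamma(\mathbb E|h(\hat p)|+k)$. The sum of the two bounds proves the lemma. $\square$

*Proof of Lemma 7.* Write $\operatorname{Ent}(Y)=\mathbb E[Y\log Y]-\mathbb EY\log\mathbb EY$. We use Theorems 6.6 and 6.12 of Boucheron et al. (2013). Let $F$ be a function of independent variables, and let $F_i$ be any function that does not depend on the $i$-th variable. The first theorem states that, for real $s$,
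$$\operatorname{Ent}(e^{sF})\le\sum_i\mathbb E\big[e^{sF}\,\Phi(-s(F-F_i))\big],\qquad\Phi(z)=e^z-z-1.$$
The second states that, if $0\le F-F_i\le1$ and $\sum_i(F-F_i)\le F$, then $\log\mathbb Ee^{sF}\le(e^s-1)\mathbb EF$.

In both, we obtain $F_i$ by setting $p_i=\infty$. By Lemma 1, the second theorem applies to $|D(p)|$ and to $|h(p)|$. Taking $s=2$ and using Cauchy–Schwarz gives $\log\mathbb Ee^S\le3.2\,\mathbb ES$.

Setting $p_i=\infty$ changes $X$ by at most $4$, and changes it only if $i\in D(p)\cup h(p)$. Since $\Phi(z)\le z^2$ for $|z|\le1$, the first theorem gives, for $Y=e^{-\lambda X}$,
$$\operatorname{Ent}(Y)\le16\lambda^2\,\mathbb E[YS]\le16\lambda^2\big(\operatorname{Ent}(Y)+\mathbb EY\log\mathbb Ee^S\big).$$
The last step is the variational inequality for entropy. As $16\lambda^2\le1/4$, we obtain $\operatorname{Ent}(Y)\le70\lambda^2\,\mathbb ES\,\mathbb EY$.

Equivalently, the function $\lambda\mapsto\lambda^{-1}\log\mathbb Ee^{-\lambda X}$ has derivative at most $70\,\mathbb ES$. It tends to $-\mathbb EX$ as $\lambda\to0$, and integrating proves the lemma. $\square$
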